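\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\df}{\mathrm{d}}
\newcommand{\mix}{P_{\mathrm{mix}}}
\newcommand{\mixd}{p_{\mathrm{mix}}}
\newcommand{\prior}{p_{\mathrm{prior}}}
\newcommand{\be}{\bm{\beta}}
\newcommand{\sg}{\bm{\varsigma}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{\bf A Short Proof of Geometric Ergodicity for Data Augmentation in Bayesian Robust Multivariate Linear Regression with Incomplete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Qin, and Jones established posterior propriety and geometric ergodicity of a data augmentation algorithm for multivariate regression with Gaussian scale mixture errors and missing responses.
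We give a short proof of their theorem, based on increasing one latent weight at a time.
The marginal likelihood, multiplied by a fixed power of that weight, is nondecreasing, and it remains so when missing responses are integrated out.
This controls the parameter update and yields propriety.
A single change of variables controls the weight update for all the mixing distributions in the theorem at once.
The argument also gives a weaker condition on the mixing distribution, which does not depend on the missing structure.
\end{abstract}

\section{Introduction}

The data augmentation (DA) algorithm of \cite{liu} is a standard Markov chain Monte Carlo method for Bayesian linear regression with heavy-tailed errors.
It writes each error as a Gaussian vector divided by the square root of a latent weight.
It then alternates between an I step, which draws the weights, and a P step, which draws the parameters.
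Under the usual improper priors, one needs to know that the posterior is proper.
One would also like the chain to be geometrically ergodic, since this supports central limit theorems for Monte Carlo averages.

For complete data, \cite{roy} gave conditions for geometric ergodicity with Student's $t$ errors.
\cite{hobert} extended the result to three classes of mixing distributions, distinguished by their behavior at the origin.
\citet[Theorem~4]{li} allowed the response matrix to have missing entries, and theirs is the theorem that we reprove.
More recently, \cite{hamura24,hamura26} obtained complete-data results that reach $t$ errors with few degrees of freedom, including results for proper priors and modified samplers.
\cite{cruz} treated regularly varying mixing densities in mixed models with proper priors.
To our knowledge, the original proof of the incomplete-data theorem is the only one available.

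Nearly all the work in that proof goes into two estimates.
The first bounds the mean of a squared standardized residual after the P step.
It is obtained by conditioning on imputed responses, computing matrix normal moments, identifying the law and mean of the inverse of a block of an inverse Wishart matrix, and bounding the resulting quadratic forms.
The second bounds the mean of a reciprocal weight after the I step.
It is proved separately for each class of mixing distributions, and two of the classes are reduced to Gamma densities through comparison lemmas of \cite{hobert}.

We replace both arguments.
The first mean is a logarithmic derivative of the marginal likelihood, so bounding it amounts to showing that a certain function of one weight is monotone.
For complete data, monotonicity can be read off from two determinants, and it passes to incomplete data by integration.
The second mean is compared with itself through the substitution $w \mapsto \tau w$, which requires neither a reference density nor separate estimates for the three classes.

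The drift function and the minorization argument are taken from \cite{li}, who follow \cite{roy} and \cite{hobert}.
The complete-data marginal likelihood is classical, and appears in determinant form in the latter two papers for the independence Jeffreys prior.
Our contribution is Lemmas~\ref{lem:monotone} and~\ref{lem:scale} and their use in the drift condition.
The proof imports only the general drift and minorization theorem and the normalizing constants of the normal and inverse Wishart densities.

Sections~\ref{sec:model} and~\ref{sec:da} set up the model and the algorithm.
Section~\ref{sec:conv} states the theorem and identifies a property common to the three classes.
The proof is in Appendix~\ref{app:proof}.
Appendix~\ref{app:limit}, which the proof does not use, settles a point about the definition of one class.

\section{Robust Regression with Missing Responses}\label{sec:model}

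Let $\bm{x}$ be a known $n \times p$ matrix with rows $\bm{x}_i^\top$, and let $\bm{Y}$ be an $n \times d$ response matrix with rows $\bm{Y}_i^\top$.
The parameter $\theta = (\be,\sg)$ ranges over the set $\mathcal{X}$ of pairs in which $\be \in \mathbb{R}^{p \times d}$ and $\sg$ is a $d \times d$ positive definite matrix.
Given $\theta$, the pairs $(W_i,\bm{Y}_i)$, $i \in \{1,\dots,n\}$, are independent, with
\[
W_i \sim \mix, \qquad \bm{Y}_i \mid W_i \sim \mathrm{N}_d\left(\be^\top \bm{x}_i, \, \sg / W_i\right).
\]
The mixing distribution $\mix$ is a probability measure on $(0,\infty)$.
For a real number $m$ and a positive semi-definite matrix $\bm{a}$, the improper prior density is
\[
\prior(\theta) = |\sg|^{-(m+1)/2} \exp\left\{ -\tfrac12 \operatorname{tr}\left(\sg^{-1} \bm{a}\right) \right\}.
\]

Fix an arbitrary missing structure, in which $d_i \geq 1$ entries of $\bm{Y}_i$ are observed.
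Let $\bm{c}_i$ be the $d_i \times d$ matrix that selects these entries, so that the data are $\bm{c}_1\bm{y}_1,\dots,\bm{c}_n\bm{y}_n$.
As in \cite{li}, missingness is ignorable, and we condition on these values alone.
The squared standardized residuals are
\[
r_i(\theta) = \left(\bm{c}_i \bm{y}_i - \bm{c}_i \be^\top \bm{x}_i\right)^\top \left(\bm{c}_i \sg \bm{c}_i^\top\right)^{-1} \left(\bm{c}_i \bm{y}_i - \bm{c}_i \be^\top \bm{x}_i\right).
\]
The unnormalized joint posterior of $\theta$ and $\bm{w} = (w_1,\dots,w_n)$ is
\begin{equation}\label{eq:joint}
\mu(\df\theta) \prod_{i=1}^n w_i^{d_i/2} e^{-w_i r_i(\theta)/2} \, \mix(\df w_i),
\end{equation}
where $\mu(\df\theta) = \prior(\theta) \prod_{i=1}^n |2\pi \bm{c}_i \sg \bm{c}_i^\top|^{-1/2} \, \df\theta$.
The posterior is proper when \eqref{eq:joint} has finite total mass, in which case $\Pi$ denotes its normalized $\theta$-marginal.

\section{The DA Algorithm}\label{sec:da}

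The two conditional distributions in \eqref{eq:joint} are built from
\[
T_{i,r}(\df w) = \frac{w^{d_i/2} e^{-rw/2} \, \mix(\df w)}{L_i(r)},
\qquad
Q_{\bm{w}}(\df\theta) = \frac{\exp\left\{-\frac12 \sum_{i} w_i r_i(\theta)\right\} \mu(\df\theta)}{Z(\bm{w})},
\]
where $r \geq 0$, and $L_i(r)$ and $Z(\bm{w})$ are the total masses of the numerators.
We make the same two assumptions as \cite{li}:
\begin{gather}
\int_0^\infty w^{d/2} \, \mix(\df w) < \infty, \tag{A1}\label{A1} \\
Z(\bm{w}) < \infty \quad \text{for every } \bm{w} \in (0,\infty)^n. \tag{A2}\label{A2}
\end{gather}
Condition~\eqref{A1} gives $L_i(r) \leq L_i(0) < \infty$.
Condition~\eqref{A2} says that the parameter has a proper conditional distribution given the weights and the observed responses.

From a state $\theta$, one iteration proceeds as follows.
\begin{enumerate}
\item \textbf{I step.} Independently for each $i$, draw $w_i$ from $T_{i,r_i(\theta)}$.
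\item \textbf{P step.} Draw the new state from $Q_{\bm{w}}$.
\end{enumerate}
The transition kernel is therefore
\[
K(\theta,\cdot) = \int_{(0,\infty)^n} Q_{\bm{w}}(\cdot) \prod_{i=1}^n T_{i,r_i(\theta)}(\df w_i).
\]
When the posterior is proper, this is a marginal chain of a two-block Gibbs sampler, so it is reversible with stationary distribution $\Pi$.

\section{Convergence Analysis}\label{sec:conv}

\subsection{Preliminaries}

The chain is \textit{geometrically ergodic} if there are a constant $\rho \in [0,1)$ and a finite function $C$ such that
\[
\left\| K^t(\theta,\cdot) - \Pi \right\|_{\mathrm{TV}} \leq C(\theta) \rho^t \quad \text{for all } \theta \in \mathcal{X} \text{ and } t \geq 1.
\]
Since the bound holds from every starting point, it includes Harris ergodicity.

The following classes are due to \cite{hobert}.
The mixing distribution is \textit{zero near the origin} if it gives no mass to some interval $(0,\kappa)$ with $\kappa > 0$.
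For the other two classes, it must have a Lebesgue density $\mixd$.
It is \textit{faster than polynomial near the origin} if, for each $c > 0$, the function $\mixd(w)/w^c$ is strictly increasing on some interval $(0,\kappa_c)$.
It is \textit{polynomial near the origin with power} $c > -1$ if $\mixd(w)/w^c$ has a limit in $(0,\infty)$ as $w \to 0$.

\subsection{Geometric ergodicity}

Set
\[
c_0 = \frac{\max\{n-p+m-2d, \, 0\}}{2}.
\]

\begin{theorem}\label{thm:main}
Assume Conditions~\eqref{A1} and~\eqref{A2}, and let $\mix$ be
\begin{enumerate}
\item zero near the origin,
\item faster than polynomial near the origin, or
\item polynomial near the origin with power $c > c_0$.
\end{enumerate}
Then the posterior is proper, and the DA chain is geometrically ergodic.
\end{theorem}

\begin{remark}
Theorem~4 of \cite{li} is this statement with $c_0$ replaced by $c_1 = (n-p+m-\min_i d_i)/2$.
Condition~\eqref{A2} forces $n-p+m-d > 0$ (see Lemma~\ref{lem:monotone}), so that $c_0 < (n-p+m-d)/2 \leq c_1$.
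Hence Theorem~\ref{thm:main} contains their result.
\end{remark}

\begin{remark}
In restating the definition of the polynomial class, \cite{li} mention only that the limit is finite.
Positivity is part of the original definition and is used in their proof.
Appendix~\ref{app:limit} shows that the theorem would be false without it, even with the threshold $c_1$.
\end{remark}

The proof, given in Appendix~\ref{app:proof}, uses the three classes only through the following property.
There is a number $b > c_0$ such that $\mix$ has a density $\mixd(w) = O(w^b)$ near the origin and, for each $\tau > 1$,
\begin{equation}\tag{A3}\label{A3}
\mixd(\tau w) \geq \tau^b \, \mixd(w) \quad \text{for all sufficiently small } w > 0.
\end{equation}
We refer to this whole property as Condition~\eqref{A3}.
Inequalities of this type are familiar from the theory of regular variation \citep[Chapter~2]{bgt}.
Each class satisfies the condition directly from its definition.

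\medskip
\noindent\textbf{Zero near the origin.}
Any $b > c_0$ works, with $\mixd = 0$ near the origin.

\medskip
\noindent\textbf{Faster than polynomial near the origin.}
Any $b > c_0$ works, because $\mixd(w)/w^b$ is increasing near the origin.

\medskip
\noindent\textbf{Polynomial near the origin.}
Any $b \in (c_0,c)$ works, because $\mixd(w) = O(w^c)$ and $\mixd(\tau w)/\mixd(w) \to \tau^c > \tau^b$ as $w \to 0$.

\section{Conclusion}

One monotonicity property and one change of variables suffice for the drift condition of \cite{li}, and missing responses enter the argument through a single application of Tonelli's theorem.
For $t$ errors with $v$ degrees of freedom, the power is $c = v/2-1$, so Theorem~\ref{thm:main} requires $v > 2c_0+2$ whatever the missing structure.
This is less restrictive than the earlier requirement $v > 2c_1+2$, although the threshold still grows with~$n$.

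\vspace{1cm}
\noindent{\bf\LARGE Appendix}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We use the standard criterion of \citet[Theorem~12]{rosenthal}; see also \citet[Theorem~1.2]{hairer}.
A Markov kernel $K$ with a stationary distribution is geometrically ergodic if some measurable $V: \mathcal{X} \to [0,\infty)$ satisfies the two conditions below.
\begin{description}
\item[Drift condition:] There are $\eta \in (0,1)$ and $\varrho < \infty$ such that, for every $\theta$,
\[
KV(\theta) := \int V(\theta') \, K(\theta,\df\theta') \leq \eta V(\theta) + \varrho.
\]
\item[Minorization condition:] For some $\delta > 2\varrho/(1-\eta)$, the measures $K(\theta,\cdot)$ with $V(\theta) \leq \delta$ all dominate a common nonzero measure.
\end{description}
Assume Conditions~\eqref{A1}--\eqref{A3}, and take $V = \sum_{i=1}^n r_i$.
The theorem follows from the next two lemmas.

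\begin{lemma}\label{lem:minor}
The minorization holds for every $\delta > 0$.
\end{lemma}

\begin{proof}
If $V(\theta) \leq \delta$, then each $r_i(\theta) \leq \delta$, and so $T_{i,r_i(\theta)} \geq \{L_i(\delta)/L_i(0)\} \, T_{i,\delta}$.
Substituting these bounds into the formula for $K$ gives a nonzero measure that does not depend on $\theta$.
\end{proof}

\begin{lemma}\label{lem:drift}
The posterior is proper, and the drift condition holds.
\end{lemma}

\begin{proof}
The function $Z$ is nonincreasing in each $w_i$, whereas $w_i^{c_0+d_i/2} Z(\bm{w})$ is nondecreasing in $w_i$ by Lemma~\ref{lem:monotone} below.
Moving the coordinates to~$1$ one at a time gives $Z(\bm{w}) \leq Z(\bm{1}) \prod_i \max\{1, w_i^{-c_0-d_i/2}\}$.
The total mass of \eqref{eq:joint} is thus at most
\[
Z(\bm{1}) \prod_{i=1}^n \int_0^\infty \max\left\{ w^{d_i/2}, \, w^{-c_0} \right\} \mix(\df w),
\]
which is finite by Conditions~\eqref{A1} and~\eqref{A2} and the bound $\mixd(w) = O(w^b)$.

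Next, $Z$ is a Laplace transform that is finite on the open set $(0,\infty)^n$, so it can be differentiated under the integral sign.
The same monotonicity now gives
\[
\int r_i \, \df Q_{\bm{w}} = -2 \, \frac{\partial \log Z(\bm{w})}{\partial w_i} \leq \frac{2c_0+d_i}{w_i}.
\]
Average over the I step and apply Lemma~\ref{lem:scale} below.
For each $\tau > 1$, we obtain a $\kappa > 0$ such that, for all $\theta$,
\[
KV(\theta) \leq \sum_{i=1}^n \frac{2c_0+d_i}{1-\tau^{-b-d_i/2}} \left\{ \frac{\tau-1}{2} \, r_i(\theta) + \frac{1}{\kappa} \right\}.
\]
As $\tau \downarrow 1$, the coefficient of $r_i(\theta)$ tends to $(2c_0+d_i)/(2b+d_i) < 1$.
Fixing $\tau$ so that all $n$ coefficients are less than~$1$ gives the drift condition.
\end{proof}

For complete data with $\bm{a} = \bm{0}$, the moment condition for propriety that appears in this proof is known.
See \cite{qin}, who credit the ideas to \cite{fernandez}.

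\begin{lemma}\label{lem:monotone}
For each $i$, the function $w_i^{c_0+d_i/2} Z(\bm{w})$ is nondecreasing in $w_i$.
Moreover, $\nu := n-p+m-d$ exceeds $d-1$.
\end{lemma}

\begin{proof}
For a complete response matrix $\bm{y}$, let $f(\bm{y} \mid \bm{w})$ be the Gaussian density of $\bm{Y}$ given $(\theta,\bm{w})$, integrated against $\prior(\theta) \, \df\theta$.
Put $\bm{\lambda} = \operatorname{diag}(w_1,\dots,w_n)$,
\[
\bm{h} = \bm{x}^\top \bm{\lambda} \bm{x}, \qquad
\bm{g} = \begin{pmatrix} \bm{x}^\top \bm{\lambda} \bm{x} & \bm{x}^\top \bm{\lambda} \bm{y} \\ \bm{y}^\top \bm{\lambda} \bm{x} & \bm{y}^\top \bm{\lambda} \bm{y} + \bm{a} \end{pmatrix}.
\]
If $\bm{h}$ is singular, the integral over $\be$ diverges.
Otherwise, let $\bm{\psi}$ be the Schur complement of $\bm{h}$ in $\bm{g}$, so that $|\bm{\psi}| = |\bm{g}|/|\bm{h}|$.
Completing the square in $\be$ gives, up to a constant free of $\bm{y}$ and $\bm{w}$,
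\[
f(\bm{y} \mid \bm{w}) \propto |\bm{\lambda}|^{d/2} |\bm{h}|^{-d/2} \int |\sg|^{-(\nu+d+1)/2} \exp\left\{ -\tfrac12 \operatorname{tr}\left(\sg^{-1}\bm{\psi}\right) \right\} \df\sg.
\]
This inverse Wishart integral is finite exactly when $\nu > d-1$ and $\bm{\psi}$ is nonsingular, and it is then a constant times $|\bm{\psi}|^{-\nu/2}$.
The null spaces of $\bm{h}$ and $\bm{g}$ do not depend on $\bm{w}$.
So either $f(\bm{y} \mid \bm{w}) = \infty$ for all $\bm{w}$, or $\nu > d-1$ and, as a function of $w_i$,
\begin{equation}\label{eq:factor}
w_i^{c_0} f(\bm{y} \mid \bm{w}) \propto |\bm{h}|^{c_0} \left( \frac{w_i}{|\bm{h}|} \right)^{c_0-(\nu-d)/2} \left( \frac{w_i}{|\bm{g}|} \right)^{\nu/2}.
\end{equation}
The three exponents are nonnegative, since $c_0 = \max\{\nu-d,0\}/2$.
Each of $\bm{h}$ and $\bm{g}$ has the form $\bm{u} + w_i \bm{v}\bm{v}^\top$, where the vector $\bm{v}$ and the positive semi-definite matrix $\bm{u}$ are free of $w_i$.
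Its determinant $|\bm{u}| + w_i \bm{v}^\top \operatorname{adj}(\bm{u}) \bm{v}$ is affine in $w_i$ with nonnegative coefficients.
Hence all three factors in \eqref{eq:factor} are nondecreasing in $w_i$.

Thus, for every $\bm{y}$, the $(0,\infty]$-valued function $w_i^{c_0} f(\bm{y} \mid \bm{w})$ is nondecreasing in $w_i$.
So is its integral over the missing entries of $\bm{y}$, which by Tonelli's theorem equals $w_i^{c_0} Z(\bm{w}) \prod_{j} w_j^{d_j/2}$.
This integral is finite by Condition~\eqref{A2}, which rules out $\nu \leq d-1$.
\end{proof}

\begin{lemma}\label{lem:scale}
For each $\tau > 1$, there is a $\kappa > 0$ such that, for all $i$ and all $r \geq 0$,
\[
\left( 1-\tau^{-b-d_i/2} \right) \int_0^\infty \frac{T_{i,r}(\df w)}{w} \leq \frac{\tau-1}{2} \, r + \frac{1}{\kappa}.
\]
\end{lemma}

\begin{proof}
Denote the integral by $M$.
It is finite because $\mixd(w) = O(w^b)$ near the origin and $b > 0$.
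Choose $\kappa$ so that $\mixd$ exists on $(0,\tau\kappa)$ and the inequality in \eqref{A3} holds on $(0,\kappa)$.
With $s = b+d_i/2$ and $u = (\tau-1)r/2$, the density $q$ of $T_{i,r}$ on $(0,\tau\kappa)$ satisfies $q(\tau w) \geq \tau^s e^{-uw} q(w)$ for $w < \kappa$.
Therefore
\[
M \geq \int_0^{\tau\kappa} \frac{q(w)}{w} \, \df w
= \int_0^{\kappa} \frac{q(\tau w)}{w} \, \df w
\geq \tau^s \int_0^{\kappa} \frac{e^{-uw}}{w} \, T_{i,r}(\df w)
\geq \tau^s \left( M - u - \frac{1}{\kappa} \right).
\]
The last step uses the bound $e^{-uw} 1_{\{w<\kappa\}} \geq 1 - uw - w/\kappa$, valid for all $w > 0$.
Dividing by $\tau^s$ and rearranging proves the lemma.
\end{proof}

\section{Positivity of the Limit in the Polynomial Class}\label{app:limit}

We exhibit a DA chain that is not geometrically ergodic, although Conditions~\eqref{A1} and~\eqref{A2} hold and $\mixd(w)/w^c \to 0$ for some $c > c_1$.
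Take $n=p=d=1$, $\bm{x}=1$, $\bm{y}=0$, $m=2$, and $\bm{a}=1$, so that $c_1 = 1/2$.
Let $\ell_j = e^{-j^2}$ and $I_j = [\ell_j, 2\ell_j]$ for $j \geq 1$.
Let $\mixd(w)$ be proportional to $w^2$ on $\bigcup_j I_j$ and zero elsewhere.
Then $\mixd(w)/w \to 0$ as $w \to 0$, and Condition~\eqref{A1} holds.
Given the weight, the likelihood integrates to~$1$ over $\be$, and the prior is integrable in $\sg$.
So Condition~\eqref{A2} holds, the posterior is proper, and the posterior law of the weight is $\mix$.

From a weight $w \in I_j$ with $j \geq 2$, the P step produces $r_1 = \xi/w$ with $\xi \sim \chi^2_1$.
Given $\xi$, the next weight divided by $\ell_j$ has unnormalized density $u^{5/2} \exp\{-\xi \ell_j u/(2w)\}$ on its support.
This density gives mass at least $e^{-\xi}$ to $[1,2]$.
The rest of the support lies in $D_j = (0, 2\ell_{j+1}/\ell_j] \cup [\ell_{j-1}/\ell_j, \infty)$.
The probability of leaving $I_j$ is therefore at most
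\[
\epsilon_j = \mathrm{E} \min\left\{ 1, \; e^{\xi} \int_{D_j} u^{5/2} e^{-\xi u/4} \, \df u \right\}.
\]
The sets $D_j$ decrease to the empty set, so $\epsilon_j \to 0$ by dominated convergence.

Let $\phi_j$ be the indicator of $I_j$, standardized to mean~$0$ and variance~$1$ under $\mix$.
Let $F_j(\theta)$ be its conditional mean given $\theta$, which has mean~$0$ and norm at most~$1$ in $L^2(\Pi)$.
If $W$, $W'$, $W''$ are consecutive weights in a stationary run of the algorithm, then
\[
\int F_j \, KF_j \, \df\Pi = \mathrm{E}\left\{ \phi_j(W) \phi_j(W'') \right\} \geq 1 - \frac{2\epsilon_j}{1-\mix(I_j)} \longrightarrow 1.
\]
A reversible geometrically ergodic kernel has norm less than~$1$ on the mean-zero functions in $L^2(\Pi)$ \citep[Theorem~2.1]{roberts}.
Hence this chain is not geometrically ergodic.

\end{document}
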